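\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Oracle Complexity of the Convex Electoral Model without a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Oracle Complexity of the Convex Electoral Model}
\institute{}
\maketitle

\begin{abstract}
We consider the electoral clustering problem in the black-box form of Stonyakin et al.~\cite{source}. The objective is the sum of a possibly non-convex function with $L$-Lipschitz gradient, the entropy of $n$ probabilities with weight $\mu_1$, and a quadratic function of $m$ further variables with weight $\mu_2$. For $L\le\min\{\mu_1,\mu_2\}$, their bounds are polynomial either in $1/\e$ or in a condition number that is unbounded on this range. We show that the worst-case randomized oracle complexity on this range is $\Theta(m\ln(1/\e))$ for small $\e$, with absolute constants and for every $n$. The lower bound is attained at $\mu_2=L$. If $K=L/\mu_1>1$, but the objective is still convex and $L\le\mu_2$, our upper bound grows only by a polynomial in $K$. An example shows that $\Omega(K^2\ln(1/\e))$ calls are then necessary for $K\ge10$ and small $\e$. All bounds count oracle calls, not arithmetic operations.
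\end{abstract}

\section{Introduction}

Stonyakin et al.~\cite{source} apply their gradient method with an inexact model to the following generalization of Nesterov's electoral model of clustering~\cite{nesterov}:
\begin{equation}\label{P}
f(z,p)=g(z,p)+\mu_1H(z)+\frac{\mu_2}{2}\|p\|_2^2\to\min_{z\in S_n(1),\ p\in\R^m_+}.
\end{equation}
Here $H(z)=\sum_iz_i\ln z_i$ and $m\ge1$. The vector $z$ holds voting probabilities, and $p$ is a position in the space of opinions. The function $g$ may be non-convex. An oracle returns its value and gradient, and for all feasible $x=(z,p)$, $x'=(z',p')$,
\begin{multline}\label{lip}
\|\nabla_zg(x)-\nabla_zg(x')\|_\infty^2+\|\nabla_pg(x)-\nabla_pg(x')\|_2^2\\
\le L^2\big(\|z-z'\|_1^2+\|p-p'\|_2^2\big).
\end{multline}
They assume $L\le\min\{\mu_1,\mu_2\}$, which makes $f$ convex. Their theorems give $O(1/\e)$ iterations for accuracy $\e$. If the inequality is strict, they also give a linear rate with condition number $(\max\{\mu_1,\mu_2\}+L)/(\min\{\mu_1,\mu_2\}-L)$. In this paper we determine how far these bounds can be improved uniformly over the admissible parameters.

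The analysis in \cite{source} treats the two regularizers alike: each is strongly convex, and $g$ may cancel this curvature. We show that they behave very differently. The quadratic term can be cancelled in all $m$ directions at once, and the entropy only in boundedly many. These directions are unknown and may change from point to point. Nevertheless, the whole problem costs, up to a constant, as much as a convex problem in $p$ alone.

Relative smoothness by itself cannot give such a bound. It does not allow acceleration of Bregman methods for general prox-functions \cite{dragomir}, nor acceleration for the entropy \cite{aguirre}. Cutting-plane methods need $O((n+m)\ln(1/\e))$ calls \cite{NY}. The closest approach is that of Gladin et al.~\cite{gladin}, who run a cutting-plane method in a small block of variables and solve a problem in the large block at every step. They require strong convexity in the large block, and they pay for its condition number and a second logarithm. For quadratic functions, conjugate gradients tolerate a few small eigenvalues \cite{axelsson}; see \cite{kelner} for non-quadratic objectives with several scales. Davis, Drusvyatskiy and Jiang \cite{davis} obtain a local $O(\ln^2(1/\e))$ bound under fourth-order growth and higher-order smoothness. Our bounds are global and use no smoothness beyond \eqref{lip}.

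Our results are the following, with $K=\max\{1,L/\mu_1\}$.
\begin{itemize}
\item[$\square$] We construct a randomized method for convex problems with two blocks of variables and an inexact model. It converges linearly, at a rate independent of the size of the large block, if the objective has few flat directions after minimization over the small block (Theorem~\ref{thm:general}).
\item[$\square$] If $f$ is convex and $L\le\mu_2$, the method solves \eqref{P} in $O(K^{23}m\ln(1/\e))$ oracle calls (Theorem~\ref{thm:upper}). Under the assumption of \cite{source} we have $K=1$.
\item[$\square$] For $\mu_2=L$ and small $\e$, every randomized method needs $\Omega(m\ln(1/\e))$ calls. For $K\ge10$ we construct convex instances in which $g$ cancels the entropy in $\Omega(K^2)$ directions. They require $\Omega(K^2\ln(1/\e))$ calls as $\e\to0$ (Theorem~\ref{thm:lower}).
\end{itemize}

The method computes exact centers of gravity and has very large constants, so we do not propose it for practical use. For a well-conditioned problem with large $m$, the linear rate of \cite{source} remains better. We do not determine the optimal power of $K$.

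\medskip\noindent\textbf{Notation.} $S_n(1)$ is the probability simplex and $\one=(1,\dots,1)^T$. For a matrix $M\succeq0$ we put $|h|_M=\la h,Mh\ra^{1/2}$ and $E_M=\{M^{1/2}w:\|w\|_2\le1\}$. Thus $|\cdot|_M$ is the support function of the possibly degenerate ellipsoid $E_M$. An $\e$-solution is a feasible point with $f-f_*\le\e$, where $f_*$ is the optimal value.

\section{Method with Inexact Model for Problems with Few Flat Directions}

Consider the problem $f(z,p)\to\min_{z\in Z,\,p\in P}$. The sets $Z\subset\R^n$ and $P\subset\R^m$ are convex and compact, $P$ has non-empty interior, and $f$ is continuous and convex. Let $F(z)=\min_{p\in P}f(z,p)$, and let $z_*$ minimize $F$.

We equip $\R^n$ with a norm $\|\cdot\|$ whose squared dual norm is differentiable and satisfies, for some $q\ge1$ and all $h,s$,
\begin{equation}\label{smoothnorm}
\|h+s\|_*^2\le\|h\|_*^2+\la\nabla\|h\|_*^2,s\ra+q\|s\|_*^2 .
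\end{equation}
Let $D$ be the diameter of $Z$ in this norm. Our model differs from that of \cite{source}: it describes the Moreau envelope of $f$ in $z$, with a constant loss in the parameter.

\begin{definition}\label{def:model}
The function $f$ has an \emph{inexact $L$-model} if for any $(y,p)\in\R^n\times P$ we can obtain a point $\tilde z\in Z$, the value $f(\tilde z,p)$, and an affine function $\ell$ such that
\begin{align}
\ell(y,p)&\ge f(\tilde z,p)+L\|y-\tilde z\|^2,\label{modelA}\\
\ell(y',p')&\le f(z,p')+9L\|y'-z\|^2\quad\forall y'\in\R^n,\ z\in Z,\ p'\in P.\label{modelB}
\end{align}
\end{definition}

\begin{definition}\label{def:flat}
Let $d\ge1$ be an integer and $\kappa\ge1$. The function $F$ has \emph{fewer than $d$ flat directions with constant $\kappa$} if the following holds. Whenever $c+E_M\subset Z$ and $F\le F(c)+t$ on $c+E_M$, there is a subspace $W$ with $\dim W<d$ such that every point of $E_M$ is within distance $\sqrt{\kappa t/L}$ of $W$.
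\end{definition}

\begin{remark}
If $F$ is $\sigma$-strongly convex with $\sigma\le L$, we can take $d=1$ and $\kappa=2L/\sigma$. For $d>1$ the minimizer need not be unique. The subspace $W$ may depend on the ellipsoid, and the method does not know it.
\end{remark}

The method keeps a level $U$, an ellipsoid $c+E_M$ inside $\{F\le U\}$, and a point $\bar p$ with $f(c,\bar p)\le U-\Delta$. It tries to enlarge the ellipsoid along three trial directions, and then lowers the level. It also keeps a maximum $\psi$ of affine functions satisfying \eqref{modelB}. For the current values of these variables we write
\begin{gather*}
\delta=\sqrt{\Delta/(9L)},\qquad N(h)=\big(|h|_M^2+\delta^2\|h\|_*^2\big)^{1/2},\\
\Psi(y)=\min_{p\in P}\psi(y,p),\qquad P(y,\lambda)=\{p\in P:\psi(y,p)\le\lambda\}.
\end{gather*}
The function $\Psi$ is convex and finite on $\R^n$. The parameters are
\[
\alpha=\frac1{8d},\quad \beta=24d^{3/2}\sqrt\kappa,\quad \rho=\frac{12\beta}{\alpha},\quad
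\tau=\frac1{8q\rho^2},\quad T=\Big\lceil\frac{200d\ln\rho}{\tau}\Big\rceil .
\]
In particular, $\rho=2304d^{5/2}\sqrt\kappa$.

\begin{algorithm}[ht]
\caption{Test$(y,\lambda)$}\label{alg:test}
\begin{algorithmic}[1]
\STATE $y^\circ:=(c+y)/2$, $\lambda^\circ:=(U+\lambda)/2$.
\WHILE{$\Psi(y)\le\lambda$}
\STATE Let $p$ be the center of gravity of $P(y^\circ,\lambda^\circ)$. Call the model at $(y^\circ,p)$ to get $\tilde z$, $\ell$.
\STATE If $f(\tilde z,p)+L\|y^\circ-\tilde z\|^2\le\lambda^\circ$, stop and \emph{accept} with the point $(\tilde z,p)$.
\STATE $\psi:=\max\{\psi,\ell\}$.
\ENDWHILE
\STATE \emph{Reject} with a subgradient $s\in\partial\Psi(y)$.
\end{algorithmic}
\end{algorithm}

An accepted point $(\tilde z,p)$ is used for an \emph{enlargement}. With $v=\tilde z-c$, this is the update
\begin{equation}\label{enlarge}
\begin{gathered}
(c,\bar p):=(1-\alpha)(c,\bar p)+\alpha(\tilde z,p),\qquad M:=(1-2\alpha)^2M+\alpha^2vv^T,\\
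\Delta:=(1-\alpha)\Delta+\alpha\big(U-f(\tilde z,p)\big).
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Method of inner ellipsoids with inexact model}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $(c,\bar p)\in Z\times P$, $\Delta_0>0$, the number of rounds $J\ge1$.
\STATE $M:=0$, $\Delta:=\Delta_0$, $U:=f(c,\bar p)+\Delta_0$, $\psi:\equiv f(c,\bar p)-\Delta_0$. Take any $h_1,h_2,h_3\ne0$.
\FOR{rounds $1,\dots,J$}
\STATE\label{l:center} Run Test$(c,U-64d\Delta)$. If it accepts, apply \eqref{enlarge} and repeat this line. Otherwise let $s_0$ be its output, replaced by any non-zero vector if it is zero.
\STATE\label{l:mix} \emph{Mixing.} Draw independent $\xi_1,\xi_2,\xi_3$ uniformly from $[-1,1]$. Set $h:=\sum_i\xi_ih_i/N(h_i)$ and $(h_1,h_2,h_3):=(h,-h,-s_0)$.
\STATE\label{l:sweep} \emph{Sweep.} For $i=1,2,3$, set $u:=\nabla N(h_i)$ and run Test$(c+2\rho u,U)$. If it accepts, apply \eqref{enlarge}, abandon the sweep and go to line~\ref{l:center}. If it rejects with $s$, set $h_i:=h_i-\tau N(h_i)s/\la s,u\ra$.
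\STATE If fewer than $T$ sweeps have been completed in this round, go to line~\ref{l:sweep}.
\STATE \emph{Contraction.} $(U,\Delta,M):=(U-\Delta/2,\ \Delta/2,\ M/4)$.
\ENDFOR
\ENSURE $(c,\bar p)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Assume \eqref{smoothnorm}. Let $f$ have an inexact $L$-model, let $F$ have fewer than $d$ flat directions with constant $\kappa$, and let $\Delta_0\ge\max\{9LD^2,\ \max_{Z\times P}f-f_*\}$. Then Algorithm~\ref{alg:main} makes $O(mTJ\ln\rho)$ calls to the model, and with probability at least $1-\ee^{-J}$ its output satisfies
\[
f(c,\bar p)-f_*\le2\Delta_0\exp\Big(-\frac{J}{10^6d\rho}\Big).
\]
Hence, for $0<\e\le\Delta_0$ and $\eta\in(0,1)$, it finds an $\e$-solution with probability at least $1-\eta$ in $O\big(qd^{10}\kappa^2m\ln\frac{2\Delta_0}{\e\eta}\big)$ calls. The implied constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The method borrows from the method of centers \cite{huard}, ellipsoidal rounding \cite{GLS} and the center of gravity method \cite{NY}. The alternation between improving a direction and stretching the space along it comes from the rescaled perceptron \cite{DV}.

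Two features keep the dependence on $\e$ to a single logarithm. Mixing lets the trial directions absorb new information without a restart. The tests share one function $\psi$, and their total cost is controlled by a single volume in the space of $p$.

\section{Clustering by Electoral Model}\label{sec:electoral}

We return to \eqref{P}. Let $z^0=\one/n$. We assume that there is a minimizer $(z_*,p_*)$, and that we know $L,\mu_1,\mu_2$ and a number $R\ge1$ with
\begin{equation}\label{R}
\|p_*\|_2\le R,\qquad\|\nabla_pg(z^0,0)\|_2\le\mu_2R .
\end{equation}
Put $P=\{p\in\R^m_+:\|p\|_2\le R\}$. Its diameter is at most $\sqrt2R$.

\begin{theorem}\label{thm:upper}
Assume \eqref{lip} and \eqref{R}. Let $L\le\mu_2$, let $f$ be convex, and let $K=\max\{1,L/\mu_1\}$. For $0<\e\le L$ and $\eta\in(0,1)$, a randomized method finds an $\e$-solution of \eqref{P} with probability at least $1-\eta$ in
\[
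O\Big(K^{23}\,m\ln\frac{2\mu_2R^2}{\e\eta}\Big)
\]
calls to the oracle for $g$, with an absolute implied constant. If $L\le\min\{\mu_1,\mu_2\}$, then $f$ is automatically convex and $K=1$.
\end{theorem}

We first show that minimization over $p$ preserves smoothness in $z$, even when the minimizer is not unique. We use the notion of $\tilde\delta$-precision from \cite{source}.

\begin{lemma}\label{lem:partial}
Assume \eqref{lip} and $L\le\mu_2$. Let $p'$ minimize $f(z',\cdot)$ on $P$, and let $p\in P$ satisfy $\max_{p''\in P}\la\nabla_pf(z,p),p-p''\ra\le\tilde\delta$. Then
\[
\|\nabla_zg(z,p)-\nabla_zg(z',p')\|_\infty^2\le L^2\|z-z'\|_1^2+2L\tilde\delta .
\]
\end{lemma}

\begin{proof}
Let $a=\nabla_pg(z,p)-\nabla_pg(z',p')$ and $b=p-p'$. The two optimality conditions give $\la a+\mu_2b,b\ra\le\tilde\delta$, hence $\la a,b\ra\le\tilde\delta-L\|b\|_2^2$. Therefore
\[
\|a\|_2^2\ge-2L\la a,b\ra-L^2\|b\|_2^2\ge L^2\|b\|_2^2-2L\tilde\delta .
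\]
Substitute this into \eqref{lip}. \qed
\end{proof}

Write $F(z)=\min_{p\in P}f(z,p)=G(z)+\mu_1H(z)$. By Lemma~\ref{lem:partial} with $\tilde\delta=0$, the vector $\nabla_zg(z,p)$ is the same for all minimizers $p$, and it is $L$-Lipschitz in $z$ from $\ell_1$ to $\ell_\infty$. By Danskin's theorem it is a gradient of $G$ on the simplex. We denote it by $\nabla G(z)$.

The next lemma is the point where the entropy differs from a quadratic function. For $c\in S_n(1)$ and $v$ supported on the support of $c$, let $\|v\|_c^2=\sum_{i:c_i>0}v_i^2/c_i$.

\begin{lemma}\label{lem:flat}
Let $d=\lceil16K^2\rceil$. If $c+E_M\subset S_n(1)$ and $F\le F(c)+t$ on $c+E_M$, then $E_M$ has fewer than $d$ semi-axes longer than $\sqrt{8t/\mu_1}$ in the Euclidean norm $\|\cdot\|_c$.
\end{lemma}

\begin{proof}
Since $E_M$ is symmetric, $0\le z\le2c$ on $c+E_M$. Passing to a face of the simplex, we may assume $c>0$. If the claim fails, $E_M$ contains a centered $d$-dimensional ball $B$ of radius $r>\sqrt{8t/\mu_1}$ such that $c+B$ lies in the relative interior of the simplex. Let $b_1,\dots,b_d$ be a $\|\cdot\|_c$-orthonormal basis of its span.

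Suppose first that $\nabla G$ is smooth, and fix $z\in c+B$. The derivative of each coordinate of $\nabla G$ is a functional on $\one^\perp$ bounded by $L\|\cdot\|_1$. By the Hahn--Banach theorem, the derivative of $\nabla G$ is therefore represented by a matrix $A$ with $|A_{ik}|\le L$. The matrix $(\sqrt{c_ic_k}A_{ik})$ has Frobenius norm at most $L$. The matrix $(\sum_jb_{j,i}b_{j,k}/\sqrt{c_ic_k})$ is an orthogonal projection of rank $d$, so its Frobenius norm is $\sqrt d$. By the Cauchy--Schwarz inequality, $|\sum_j\la Ab_j,b_j\ra|\le L\sqrt d$.

Since $z\le2c$, we also have $\la\nabla^2H(z)b_j,b_j\ra\ge1/2$. Thus the Laplacian of $F$ on $c+B$ is at least
\[
\mu_1d/2-L\sqrt d\ge\mu_1d/4 .
\]
It follows that the mean of $F$ over the boundary of $c+B$ is at least $F(c)+\mu_1r^2/8$.

In general, we mollify $G$ and $\nabla G$ in the affine hull of the simplex and pass to the limit in this mean value inequality. It contradicts $F\le F(c)+t$. \qed
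\end{proof}

The norms $\|\cdot\|_c$ vary with $c$. To apply Theorem~\ref{thm:general}, we restrict the simplex and choose one norm that they all dominate up to a constant.

\begin{proof}[of Theorem~\ref{thm:upper}]
\emph{Step 1: the set $Z$.} The function $f(z^0,\cdot)$ is convex and has a $2\mu_2$-Lipschitz gradient. By \eqref{R}, its variation on $P$ is at most $5\mu_2R^2$. After $k$ steps, the center of gravity method has error at most $(1-1/\ee)^{k/m}$ times the variation \cite{NY}. Put $\theta=L/(2\mu_2R^2)\le1/2$. In $O(m\ln(1/\theta))$ calls we find $p^0\in P$ with error at most $L\theta$. Comparing $p^0$ with $p^0+\theta(p-p^0)$ gives
\[
\la\nabla_pf(z^0,p^0),p^0-p\ra\le L+2\mu_2R^2\theta=2L\qquad\forall p\in P.
\]
By Lemma~\ref{lem:partial}, $\|\nabla_zg(z^0,p^0)-\nabla_zg(z_*,p_*)\|_\infty\le3L$.

Let $\nu\in S_n(1)$ be proportional to $\exp(-\nabla_zg(z^0,p^0)/\mu_1)$. By optimality, $z_*$ is proportional to $\exp(-\nabla_zg(z_*,p_*)/\mu_1)$. Hence
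\[
z_*\in Z:=\{z\in S_n(1):z\le\ee^{6L/\mu_1}\nu\}.
\]

\emph{Step 2: the norm.} Let $\|h\|_*=(\sum_i\nu_i|h_i|^{12K})^{1/(12K)}$, and let $\|\cdot\|$ be its dual. For $r\ge2$ the $\ell_r$-norm satisfies \eqref{smoothnorm} with $q=r-1$ \cite{JN}, and weights only rescale the coordinates. So we take $q=12K$. Since $\|h\|_*\le\|h\|_\infty$, we have $\|v\|\ge\|v\|_1$, and $\nabla_zg(\cdot,p)$ remains $L$-Lipschitz in the new pair of norms. For $c\in Z$,
\[
\Big(\sum_ic_ih_i^2\Big)^{1/2}\le\Big(\sum_ic_i|h_i|^{12K}\Big)^{1/(12K)}\le\sqrt\ee\,\|h\|_* .
\]
By duality, $\|v\|\le\sqrt\ee\|v\|_c$. Taking $v=c$ gives $D\le4$. By Lemma~\ref{lem:flat}, Definition~\ref{def:flat} holds with $d=\lceil16K^2\rceil$ and $\kappa=22K$, where $W$ is the span of the long semi-axes.

\emph{Step 3: the model.} Given $(y,p)$, let $\bar y$ be a point of $Z$ nearest to $y$, and let
\[
\tilde z\in\arg\min_{z\in Z}\big\{\la\nabla_zg(\bar y,p),z\ra+\mu_1H(z)+2L\|y-z\|^2\big\}.
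\]
Put $r=\|y-\tilde z\|$. By optimality there is $w$ with $\|w\|_*=r$ and $\la w,y-\tilde z\ra=r^2$ such that $4Lw-\nabla_zg(\bar y,p)$ is a subgradient of $\mu_1H$ on $Z$ at $\tilde z$. Put
\[
s=4Lw+\nabla_zg(\tilde z,p)-\nabla_zg(\bar y,p).
\]
The linear form $(s,\nabla_pf(\tilde z,p))$ bounds the directional derivatives of $f$ at $(\tilde z,p)$ from below in all feasible directions. Since $f$ is convex, it is a subgradient of $f$ on $Z\times P$. From $\|\tilde z-\bar y\|\le2r$ we get $\la s,y-\tilde z\ra\ge2Lr^2$ and $\|s\|_*\le6Lr$. Define
\[
\ell(y',p')=f(\tilde z,p)+\la s,y'-\tilde z\ra+\la\nabla_pf(\tilde z,p),p'-p\ra-\frac{\|s\|_*^2}{36L}.
\]
The two bounds on $s$ give \eqref{modelA}. The subgradient inequality at $(z,p')$, together with $\la s,y'-z\ra-\|s\|_*^2/(36L)\le9L\|y'-z\|^2$, gives \eqref{modelB}. One call to the model costs two oracle calls.

\emph{Step 4: the value $\Delta_0$.} On $Z\times P$, the function $g$ differs from its linearization at $(z^0,p^0)$ by at most $3LR^2$. Up to a constant, $\la\nabla_zg(z^0,p^0),z\ra+\mu_1H(z)$ equals $\mu_1\sum_iz_i\ln(z_i/\nu_i)$, which lies in $[0,6L]$. Also $\|\nabla_pg(z^0,p^0)\|_2\le2\mu_2R$. So $f$ varies by at most $16\mu_2R^2$, and $\Delta_0=144\mu_2R^2$ is admissible.

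Theorem~\ref{thm:general} now gives the bound, because $qd^{10}\kappa^2=O(K^{23})$. Finally, if $L\le\min\{\mu_1,\mu_2\}$, then \eqref{lip} and Pinsker's inequality show that $f$ lies above its linearizations, as observed in \cite{source}. Hence $f$ is convex. \qed
\end{proof}

\section{Lower Bounds for Electoral Model}

Fix $n,m,L,\mu_1,\mu_2$ and $R\ge1$. We say that a randomized method \emph{solves the class} with accuracy $\e$ if, for every $g$ satisfying \eqref{lip} and \eqref{R} for which $f$ is convex, it returns an $\e$-solution with probability at least $2/3$. We bound the largest number of oracle calls that such a method makes.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following properties.

i) Let $\mu_2=L$ and $\e\le c_0L/m^5$. For all $n$ and $\mu_1$, solving the class requires at least $c_0m\ln(L/\e)$ calls.

ii) Let $K=L/\mu_1\ge10$. There is $n\le K^2$ such that, for all $m$ and $\mu_2$ and all sufficiently small $\e$, solving the class requires at least $c_0K^2\ln(1/\e)$ calls.
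\end{theorem}

Part i) shows that Theorem~\ref{thm:upper} is optimal in both $m$ and $\e$ on the range of parameters considered in \cite{source}. Both parts reduce to the following statement, which is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:hard}
For integers $k,J\ge1$ there is a family of convex functions $\phi$ on $\R^k$, each with a $1$-Lipschitz gradient in the Euclidean norm and a minimizer in $[-1,1]^k$, with the following property. A randomized first-order method that minimizes each of them to accuracy $\e_{k,J}=72^{-2J}/(48J^2k^3)$ with probability at least $2/3$ needs at least $kJ/12-1$ calls.
\end{lemma}

Bounds of this order are classical \cite{NY}; see \cite{BGP} for randomized methods and non-smooth functions. We include a proof because we need smooth functions and randomized methods together. The new ingredient is the next example. It shows that the order $K^2$ in Lemma~\ref{lem:flat} is attained by a globally convex objective.

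\begin{lemma}\label{lem:hadamard}
Let $n\ge4$ be a power of two. There are a function $g_0$, whose gradient is $4\mu_1\sqrt n$-Lipschitz from $\ell_1$ to $\ell_\infty$, and a subspace $W\subset\one^\perp$ of dimension $n/2-1$ with the following properties. The function $f_0=g_0+\mu_1H$ is convex on $S_n(1)$, it is minimized at $z^0$, and
\[
f_0(z^0+w)-f_0(z^0)=O(\|w\|_2^{7/3})\qquad\text{as } w\to0,\ w\in W.
\]
\end{lemma}

\begin{proof}
Let $S$ be the Sylvester--Hadamard matrix divided by $\sqrt n$. It is symmetric and orthogonal, its trace is zero, and its entries are $\pm1/\sqrt n$. So we can choose $W\subset\ker(I+S)\cap\one^\perp$ of dimension $n/2-1$. The quadratic form of $S$ cancels the curvature of the entropy along $W$ at $z^0$. To keep convexity elsewhere, we switch this form off slowly. Put
\[
Y(t)=\frac1{1+3n^{2/3}\ee^{t/3}},\qquad X(t)=\frac1{\sqrt n}\int_0^{\sqrt n}Y(t+t')\,dt',
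\]
\[
\Gamma(x)=\tfrac12\la Sx,x\ra X(\ln\|x\|_2),\qquad\Gamma(0)=0,\qquad g_0(z)=\frac{\mu_1}n\Gamma(nz-\one).
\]
We have $Y'=-Y(1-Y)/3<0$ and $|Y''|\le|Y'|/3$. Hence $|X''|\le|X'|\le1/\sqrt n$. With $r=\|x\|_2$ and $u=x/r$,
\[
\nabla^2\Gamma=XS+X'(Suu^T+uu^TS)+\tfrac12\la Su,u\ra\big(X'(I-2uu^T)+X''uu^T\big).
\]
The terms after $XS$ have operator norm at most $3|X'|$. The Hessian tends to $S$ as $x\to0$, so $\Gamma$ is $C^2$. Its entries are at most $4/\sqrt n$ in absolute value, which gives the stated Lipschitz constant.

For $x=nz-\one$ with $z\in S_n(1)$, we have $r\le n$ and
\[
f_0(z)=\frac{\mu_1}n\Big(\Gamma(x)+\sum_i(1+x_i)\ln(1+x_i)\Big)-\mu_1\ln n .
\]
The Hessian of the sum is at least $I/(1+r)$. For convexity it therefore suffices to show $X+3|X'|\le1/(1+r)$ at $t=\ln r$. The function $Y+3|Y'|=1-(1-Y)^2$ is decreasing, so
\[
X+3|X'|\le1-(1-Y(\ln r))^2 .
\]
With $b=1/(3n^{2/3}r^{1/3})$ we have $(1-Y(\ln r))^{-2}=1+2b+b^2\le1+1/r$, because $2br\le2/3$ and $b^2r\le1/9$. This is the required inequality.

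The gradient of $f_0$ at $z^0$ is parallel to $\one$, so $z^0$ is a minimizer. For $x\in W$, the bracket in the formula for $f_0$ equals $\frac12r^2(1-X(\ln r))+O(r^3)=O(r^{7/3})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
In both constructions, one call for $g$ is simulated by one call for a function $\phi$ from Lemma~\ref{lem:hard}.

i) Take $k=m$, $\sigma=1/(2\sqrt m)$ and
\[
g(z,p)=L\sigma^2\phi(p/\sigma-\one)-\tfrac L2\|p\|_2^2 .
\]
The first term is convex with an $L$-Lipschitz gradient, so the same is true of $-g$, and \eqref{lip} holds. The objective $f=\mu_1H(z)+L\sigma^2\phi(p/\sigma-\one)$ is convex. It has a minimizer with $p_*\in[0,2\sigma]^m$ at which $\nabla_pf=0$. This gives \eqref{R} with $R=1$.

Lemma~\ref{lem:hard} applies whenever $\e\le L\,72^{-2J}/(192J^2m^4)$. Since $L/(\e m^4)\ge(L/\e)^{1/5}$, for small $c_0$ we can choose such a $J\ge24$ with $J=\Omega(\ln(L/\e))$.

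ii) Let $n$ be the largest power of two with $n\le K^2/25$, and let $k=n/2-1\ge K^2/200$. Let the rows of $\Pi\in\R^{k\times n}$ be an orthonormal basis of the subspace $W$ from Lemma~\ref{lem:hadamard}. Put $\sigma=72^{-9J}$ and
\[
g(z,p)=g_0(z)+\mu_1\sigma^2\phi\big(\Pi(z-z^0)/\sigma\big).
\]
Then \eqref{lip} holds because $\mu_1(4\sqrt n+1)\le L$. The objective is convex, and \eqref{R} holds with $p_*=0$.

Let $t_*\in[-1,1]^k$ minimize $\phi$. For large $J$ the point $z^0+\sigma\Pi^Tt_*$ lies in the simplex. Hence
\[
f_*\le f_0(z^0)+\mu_1\sigma^2\phi(t_*)+C\sigma^{7/3},
\]
where $C$ does not depend on $J$ or $\phi$. Since $f_0\ge f_0(z^0)$, an $\e$-solution of \eqref{P} yields a point that minimizes $\phi$ to accuracy $(\e+C\sigma^{7/3})/(\mu_1\sigma^2)$. Take the largest $J$ with $\e\le72^{-21J}$. This accuracy is then $O(72^{-3J})$, which is less than $\e_{k,J}$ for small $\e$. Lemma~\ref{lem:hard} completes the proof. \qed
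\end{proof}

\appendix

\section{Analysis of Algorithm~\ref{alg:main} and Proof of Theorem~\ref{thm:general}}\label{app:upper}

We bound the number of enlargements, then the number of calls to the model, and finally the error.

Primes denote values after an update. At an enlargement we put $\gamma=\max\{1,\delta'/\delta\}$. The directions $h_i$ are non-zero almost surely: mixing gives zero with probability zero, and a sweep multiplies $\la h_i,u\ra$ by $1-\tau$. The vector $u=\nabla N(h)$ satisfies $\la h,u\ra=N(h)$ and $|\la s,u\ra|\le N(s)$ for all $s$.

\begin{lemma}\label{lem:inv}
The following statements hold throughout the run.

i) $c+E_M\subset Z$, $F\le U$ on $c+E_M$, $f(c,\bar p)\le U-\Delta$, and $0<\Delta\le2\Delta_0$.

ii) If $\ell\le\Psi$ is affine with gradient $s$, then $\ell\le F$ on $Z$ and $N(s)\le\sqrt2(U-\ell(c))$.

iii) At an enlargement, $\delta'\ge\sqrt{1-\alpha}\,\delta$ and $\|\tilde z-y^\circ\|\le3\delta'/\sqrt\alpha$. Moreover, $\alpha|\la h,v\ra|\le\rho\gamma N(h)/4$ for all $h$.
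\end{lemma}

\begin{proof}
i) These properties hold initially, and contractions preserve them by convexity. An accepted point has $f(\tilde z,p)\le U$. Comparing support functions gives
\[
c'+E_{M'}\subset(1-2\alpha)(c+E_M)+2\alpha[c,\tilde z].
\]
So, again by convexity, enlargements preserve the first three properties and the positivity of $\Delta$. Finally, $\Delta\le U-f_*\le2\Delta_0$, since $U$ never increases.

ii) By \eqref{modelB}, $\Psi(y)\le F(z)+9L\|y-z\|^2$ for all $z\in Z$. Hence $\ell\le F$ on $Z$. Also $\ell\le U$ both on $c+E_M$ and on the ball of radius $\delta$ around $c$. So each of $|s|_M$ and $\delta\|s\|_*$ is at most $U-\ell(c)$.

iii) By \eqref{enlarge}, $\Delta'\ge(1-\alpha)\Delta$ and $L\|\tilde z-y^\circ\|^2\le U-f(\tilde z,p)\le\Delta'/\alpha$. The vector $y^\circ-c$ is $0$ or $\rho u$. Therefore
\[
\alpha|\la h,v\ra|\le(\alpha\rho+3\sqrt\alpha\,\gamma)N(h)\le\rho\gamma N(h)/4 .
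\]
\qed
\end{proof}

\begin{lemma}\label{lem:count}
There are at most $6dJ$ enlargements, the sum of $\ln\gamma$ over them is at most $2J$, and $\Delta\ge\ee^{-2J}\Delta_0$ at all times.
\end{lemma}

\begin{proof}
Define
\[
\Phi(M,\delta)=\max_{0\le k\le d}\ \max_{\|w_1\|_*,\dots,\|w_k\|_*\le1}(\beta\delta)^{d-k}\sqrt{\det\big(\la w_i,Mw_j\ra\big)_{i,j\le k}},
\]
where the empty determinant is $1$. This function is positive and monotone in both arguments, and $\Phi(t^2M,t\delta)=t^d\Phi(M,\delta)$. So a contraction multiplies $\Phi$ by at least $2^{-d}$. At an enlargement put $\tilde M=M+\alpha^2vv^T$. Then
\begin{equation}\label{phi}
\Phi(M',\delta')\ge(1-2\alpha)^d\,\Phi(\tilde M,\delta)\ge\tfrac34\Phi(\tilde M,\delta).
\end{equation}

Call an enlargement \emph{deep} if $\delta'\ge2\delta$, and \emph{shallow} otherwise. Enlargements in line~\ref{l:center} are deep, because there $U-f(\tilde z,p)\ge32d\Delta=4\Delta/\alpha$. We claim that at a shallow enlargement
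\begin{equation}\label{double}
\Phi(\tilde M,\delta)\ge2\Phi(M,\delta).
\end{equation}

First we show that the maximum defining $\Phi(M,\delta)$ is attained with $k<d$. The test in line~\ref{l:center} has rejected for the current $c,U,\Delta$, so $F(c)\ge\Psi(c)>U-64d\Delta$. By Definition~\ref{def:flat}, $E_M$ is within distance $24\sqrt{d\kappa}\,\delta=\beta\delta/d$ of a subspace $W$ with $\dim W<d$. Given $w_1,\dots,w_d$ of dual norm at most one, some combination $w=\sum_it_iw_i$ with $\max_i|t_i|=1$ vanishes on $W$. Then $|w|_M\le\|w\|_*\beta\delta/d\le\beta\delta$. Replacing by $w$ a vector $w_i$ with $|t_i|=1$ does not change the determinant. By Hadamard's inequality, the term with $k=d$ is at most a term with $k=d-1$.

So let $w_1,\dots,w_k$ with $k<d$ attain the maximum, and let $\mathcal S$ be their span. If $\alpha^2\la w,v\ra^2>3|w|_M^2$ for some $w\in\mathcal S$, then the rank-one update multiplies their Gram determinant by more than $4$, and \eqref{double} follows.

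Otherwise $\alpha|\la w,v\ra|\le\sqrt3|w|_M$ on $\mathcal S$. Let $h$ be the tested direction, scaled so that $\|h\|_*=1$. By Lemma~\ref{lem:inv} iii), $\|\tilde z-y^\circ\|\le6\delta/\sqrt\alpha\le\rho\delta/2$. Hence $\la h,v\ra\ge\rho N(h)/2$. For every $w\in\mathcal S$,
\begin{align*}
6\beta N(h)\le\alpha\la h,v\ra&\le\alpha|\la h-w,v\ra|+\sqrt3|h-w|_M+\sqrt3|h|_M\\
&\le2|h-w|_{\tilde M}+2N(h).
\end{align*}
Thus the $|\cdot|_{\tilde M}$-distance from $h$ to $\mathcal S$ is at least $2\beta N(h)\ge2\beta\delta$. Appending $h$ to $w_1,\dots,w_k$ proves \eqref{double}.

Now take any finite initial part of the run, with $A_1$ shallow and $A_2$ deep enlargements. Let $\delta_0\ge D$ be the initial value of $\delta$. We always have $\delta\le\sqrt2\delta_0$. The quantity $\ln\delta$ falls by at most $\alpha$ at a shallow enlargement and by $\frac12\ln2$ at a contraction. Therefore
\[
A_2\ln2\le\sum\ln\gamma\le\alpha A_1+J\ln2,
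\]
and in particular $A_2\le A_1/5+J$.

Initially $\Phi=(\beta\delta_0)^d$. Since $|w|_M\le D\|w\|_*$, we always have $\Phi\le(\sqrt2\beta\delta_0)^d$. By \eqref{phi} and \eqref{double},
\[
A_1\ln\tfrac32-A_2\ln\tfrac43\le d\big(J+\tfrac12\big)\ln2 .
\]
These inequalities give $A_1\le4dJ$, then $\sum\ln\gamma\le1.2J$ and $A_2\le2J$. The total fall of $\ln\delta$ is at most $\alpha A_1+\frac J2\ln2\le J$. \qed
\end{proof}

\begin{lemma}\label{lem:cost}
Every test terminates, and all tests together make $O(mTJ\ln\rho)$ calls to the model.
\end{lemma}

\begin{proof}
We follow the volume $V=\vol P(c,U)$. This set contains $\{p\in P:f(c,p)\le U\}$. By convexity, the latter contains $\bar p+\min\{1,\Delta/\Delta_0\}(P-\bar p)$. So
\begin{equation}\label{vlow}
\ee^{-2Jm}\vol P\le V\le\vol P .
\end{equation}
Next we show that, for $t>0$,
\begin{equation}\label{vup}
|\la h,w\ra|\le tN(h)\ \ \forall h\quad\Longrightarrow\quad\vol P(c+w,U)\le(2t+1)^mV .
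\end{equation}
Let $y'=c-w/(2t)$, and let $\ell\le\Psi$ be affine, with gradient $s$ and $\ell(y')=\Psi(y')$. By Lemma~\ref{lem:inv} ii), $\Psi(y')\le\ell(c)+N(s)/2\le U$. So there is $p'\in P(y',U)$. Since $\psi$ is jointly convex, $P(c,U)$ contains $(P(c+w,U)+2tp')/(2t+1)$. This proves \eqref{vup}.

Consider one test, and let $V_-$ and $V_+$ be the values of $V$ before and after it. At the start, $\vol P(y^\circ,\lambda^\circ)\le(3\rho)^mV_-$ by \eqref{vup}. While $\Psi(y)\le\lambda$, joint convexity shows that $P(y^\circ,\lambda^\circ)$ contains a translate of $\frac12P(c,U)$. Its volume is therefore at least $2^{-m}V>0$.

After a call that does not accept, \eqref{modelA} shows that the set $P(y^\circ,\lambda^\circ)$ no longer contains its former center of gravity. By Gr\"unbaum's theorem \cite{grunbaum}, a half-space bounded by a hyperplane through the center of gravity contains at most the fraction $1-1/\ee$ of a convex body. Hence the test terminates after at most
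\[
1+3m\ln(6\rho)+3\ln(V_-/V_+)
\]
calls.

Contractions do not increase $V$. By \eqref{vup} and Lemma~\ref{lem:inv} iii), an enlargement multiplies $V$ by at most $(\rho\gamma)^m$. So, by \eqref{vlow} and Lemma~\ref{lem:count}, the terms $\ln(V_-/V_+)$ sum to at most $m(4J+6dJ\ln\rho)$. With $A\le6dJ$ enlargements there are at most $3TJ+4A+J\le4TJ$ tests. This gives the claim. \qed
\end{proof}

It remains to show that lowering the level makes progress. Call a round \emph{slow} if $U-f_*>2000d\rho\Delta$ at all times before its contraction.

\begin{lemma}\label{lem:slow}
With probability at least $1-\ee^{-J}$, at most $J/4$ rounds are slow.
\end{lemma}

\begin{proof}
Define
\[
a(h)=\frac{\la h,z_*-c\ra}{N(h)},\qquad\Theta=\ln\max\{16\rho,\ a(h_1),\ a(h_2),\ a(h_3)\}.
\]
By Lemma~\ref{lem:count}, $a(h)\le D/\delta\le\ee^J$. So $\Theta$ stays in an interval of length $J$. We examine how each operation changes it.

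\emph{Rejection in a sweep.} Normalize the tested direction so that $N(h)=1$. The affine function $\ell=\Psi(y)+\la s,\cdot-y\ra$ is at most $\Psi$, and $\ell(y)>U$ at $y=c+2\rho u$. Hence $2\rho\la s,u\ra>U-\ell(c)>0$. Put $\hat s=s/\la s,u\ra$. Lemma~\ref{lem:inv} ii) gives $N(\hat s)^2\le8\rho^2$. It also gives $\ell(z_*)\le f_*<\ell(y)$, that is, $\la\hat s,z_*-c\ra<2\rho$.

The norm $N$ inherits inequality \eqref{smoothnorm}. So $h'=h-\tau\hat s$ satisfies
\[
N(h')^2\le1-2\tau+8q\rho^2\tau^2=1-\tau .
\]
If $a(h)\ge16\rho$, then
\[
a(h')\ge\frac{a(h)-2\rho\tau}{\sqrt{1-\tau}}\ge\frac{1-\tau/8}{\sqrt{1-\tau}}\,a(h)\ge\ee^{\tau/4}a(h).
\]
Thus rejections never decrease $\Theta$. A completed sweep that starts with $\max_ia(h_i)\ge16\rho$ increases $\Theta$ by at least $\tau/4$.

\emph{Sweeps in a slow round.} A rejection in line~\ref{l:center} with subgradient $s_0$ means $\Psi(c)>U-64d\Delta$. By Lemma~\ref{lem:inv} ii),
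\[
N(s_0)\le91d\Delta,\qquad\la-s_0,z_*-c\ra\ge U-f_*-64d\Delta .
\]
In a slow round this subgradient is therefore non-zero, and $a(-s_0)\ge16\rho$. Every enlargement is followed by such a rejection before sweeps resume. So all $T$ completed sweeps of a slow round start with $\max_ia(h_i)\ge16\rho$.

\emph{Contraction.} The center stays fixed and $N$ decreases, so $\Theta$ does not decrease.

\emph{Enlargement.} By Lemma~\ref{lem:inv} iii),
\[
N'(h)\le\gamma\sqrt{1+\rho^2/16}\,N(h)\le\rho\gamma N(h)/2 .
\]
Also $|\la h,c'-c\ra|=\alpha|\la h,v\ra|\le N'(h)$. If $a(h)\ge0$, it follows that $a'(h)+1\ge2a(h)/(\rho\gamma)$. Then $\max\{16\rho,a'(h)\}\ge a(h)/(\rho\gamma)$. So $\Theta$ falls by at most $\ln(\rho\gamma)$.

\emph{Mixing.} Put $a_i=a(h_i)$. Since $N(h)\le3$, we have $\max\{a(h),a(-h)\}\ge|\sum_i\xi_ia_i|/3$. So $\Theta$ falls by at most $\ln3+\zeta$, where
\[
\zeta=\max\Big\{0,\ \ln\frac{\max_i|a_i|}{|\sum_i\xi_ia_i|}\Big\},
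\]
and $\zeta=0$ if all $a_i$ vanish. Condition on the past and on the two coefficients that do not multiply the largest $|a_i|$. This gives $\Pr(\zeta>t)\le\ee^{-t}$ for $t\ge0$, so the conditional expectation of $\ee^{\zeta/2}$ is at most $2$. There are at most $7dJ$ mixings. By Markov's inequality, their values $\zeta$ sum to at most $28dJ$, except with probability at most $(2/\ee^2)^{7dJ}\le\ee^{-J}$.

On this event, the number $B$ of slow rounds satisfies
\[
\frac{BT\tau}4\le J+6dJ\ln\rho+2J+7dJ(4+\ln3)\le12dJ\ln\rho,
\]
where we used $\ln\rho>7$. Since $T\tau\ge200d\ln\rho$, we get $B\le J/4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
Lemma~\ref{lem:cost} bounds the number of calls. By Lemma~\ref{lem:count}, at most $J/4$ rounds contain more than $24d$ enlargements. So, on the event of Lemma~\ref{lem:slow}, at least $J/2$ rounds are not slow and contain at most $24d$ enlargements.

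At some moment of such a round, $\Delta\ge(U-f_*)/(2000d\rho)$. From then until the contraction, $U$ is fixed and $\Delta$ is multiplied by at least $(1-\alpha)^{24d}\ge1/27$. The contraction therefore multiplies $U-f_*$ by at most $1-1/(108000d\rho)$. Since $U$ never increases, $f(c,\bar p)\le U$, and initially $U-f_*\le2\Delta_0$, the error bound follows.

For the last assertion, take $J=\lceil10^6d\rho\ln\frac{2\Delta_0}{\e\eta}\rceil$ and note that $d\rho T\ln\rho=O(qd^2\rho^3\ln^2\rho)=O(qd^{10}\kappa^2)$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:hard}}\label{app:lower}

We combine nested boxes, as in \cite{NY,BGP}, with local smoothing, as in \cite{GN}. Random offsets prevent one smoothed gradient from revealing many new pieces. The notation of this appendix is independent of the rest of the paper.

\medskip\noindent\textbf{The family.} For $1\le j\le J$ and $1\le i\le k$, draw independent uniform signs $s_{j,i}$ and independent uniform offsets $b_{j,i}\in[0,1]$. Put $r_j=4^{-j}$, $\lambda_j=72^{-j}$, $c_1=0$ and $c_{j+1}=c_j+3r_js_j$. The \emph{pieces of stage $j$} are the functions of $t\in\R^k$
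\[
\lambda_j\Big(\frac{\|t-c_j\|_\infty}{r_j}-4\Big),\qquad
\ell_{j,i}(t)=\lambda_j\Big(1+b_{j,i}-\frac{s_{j,i}(t_i-c_{j,i})}{r_j}\Big),\quad i=1,\dots,k.
\]
They are convex and $18^{-j}$-Lipschitz in $\|\cdot\|_\infty$. Let $\Phi_j$ be the maximum of all pieces of stages $1,\dots,j$. Since $\|c_{J+1}-c_j\|_\infty\le4r_j$ for every $j$, all pieces are non-positive at $c_{J+1}$. Hence $\min\Phi_J\le0$, and the first piece of stage $1$ forces the minimizers into $[-1,1]^k$.

Put $\gamma=\lambda_J/(24J^2k^3)$ and
\[
\phi(t)=\min_w\Big\{\gamma\Phi_J(w)+\tfrac12\|w-t\|_2^2\Big\}.
\]
This Moreau envelope is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $\Phi_J$. Moreover, $\gamma(\Phi_J-\gamma/2)\le\phi\le\gamma\Phi_J$. Since $\e_{k,J}=\gamma\lambda_J/2$, every point with error at most $\e_{k,J}$ satisfies $\Phi_J<\lambda_J$.

\medskip\noindent\textbf{What a query reveals.} Call a piece \emph{visible} at $t$ if its value there is at least $\Phi_J(t)-2\gamma$. The minimizing $w$ lies within distance $\gamma$ of $t$. So deleting pieces that are not visible at $t$ changes neither $\phi(t)$ nor $\nabla\phi(t)$.

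Suppose that $\Phi_j(t)\ge\lambda_j$. A piece of a stage $l>j$ has value at most
\[
18^{-l}\|t-c_{J+1}\|_\infty\le\frac{\lambda_j}{18}\Big(\frac{\|t-c_j\|_\infty}{r_j}+4\Big)\le\frac{\Phi_j(t)+8\lambda_j}{18}\le\frac{\Phi_j(t)}2 .
\]
Since $\lambda_j/2>2\gamma$, no such piece is visible at $t$.

By averaging over the random seed, it suffices to consider a deterministic method that succeeds with probability at least $2/3$ over the random $\phi$. We count its output as a last query. Let it make $T$ queries on every input, where we may assume $T\le kJ$. Let $\tau_j$ be the index of the first query with $\Phi_j<\lambda_j$, or $\infty$ if there is none, and let $\tau_0=1$. Then $\tau_{j-1}\le\tau_j$ and $\Pr(\tau_j=\infty)\le1/3$.

Let $I_j$ be the set of $i$ such that $\ell_{j,i}$ is visible at some query before $\tau_j$. The index of such a query lies in $[\tau_{j-1},\tau_j)$.

For $B\subset\{1,\dots,k\}$, the \emph{$(j,B)$-reduced run} is the run on the envelope obtained by deleting all stages after $j$ and the pieces $\ell_{j,i}$ with $i\in B$. It does not depend on $(s_{j,i},b_{j,i})_{i\in B}$. The actual queries agree with the reduced ones up to and including the first query that either has index $\tau_j$ or makes some $\ell_{j,i}$ with $i\in B$ visible.

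\medskip\noindent\textbf{Many pieces must be seen.} Take two instances that differ only in $s_{j,i}$. Suppose that both have $\tau_j<\infty$ and $i\notin I_j$. Order them so that the first has the smaller or equal $\tau_j$. Both follow the $(j,\{i\})$-reduced run up to this index, so they make the same query $t$ there.

In the first instance, all pieces of stages up to $j$ are below $\lambda_j$ at $t$. In particular, $s_{j,i}(t_i-c_{j,i})>0$. In the second instance, therefore, $\ell_{j,i}(t)>\lambda_j$, while the other pieces of these stages are unchanged. In that instance the query thus comes before $\tau_j$, and $\ell_{j,i}$ is the largest piece at $t$. So $i\in I_j$, a contradiction.

Flipping $s_{j,i}$ preserves the distribution. Hence $2\Pr(\tau_j=\infty)+2\Pr(i\in I_j)\ge1$, which gives $\Pr(i\in I_j)\ge1/6$ and
\begin{equation}\label{many}
\mathbb E\sum_j|I_j|\ge kJ/6 .
\end{equation}

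\medskip\noindent\textbf{They are seen one at a time.} Call it a \emph{tie} if, for some $j$ and $i\ne i'$, the pieces $\ell_{j,i}$ and $\ell_{j,i'}$ first become visible at the same query before $\tau_j$. That query belongs to the $(j,\{i,i'\})$-reduced run, and the two pieces differ there by at most $2\gamma$.

The reduced run is independent of the two offsets. So for each of its queries this has probability at most $4\gamma/\lambda_J$. By the union bound, the probability of a tie is at most
\[
J\cdot\frac{k^2}2\cdot kJ\cdot\frac{4\gamma}{\lambda_J}=\frac1{12}.
\]
The intervals $[\tau_{j-1},\tau_j)$ are disjoint, so without a tie $\sum_j|I_j|\le T$. In all cases $\sum_j|I_j|\le kJ$. By \eqref{many}, $kJ/6\le T+kJ/12$. Removing the query that represents the output leaves at least $kJ/12-1$ calls. \qed

\end{document}
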